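\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{What incrementally passive internal models can generate,\\ with applications to output agreement and optimal flow control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the steady-state signals of time-invariant incrementally passive controllers of finite order $d$ with a regular storage function. If the dynamics are locally Lipschitz, or continuous with a continuous positive definite storage, then a single lossless linear controller of order at most $d$, with a constant offset, generates all these signals. In the Lipschitz case, passivity relative to unforced solutions suffices. Nonlinearity does help approximately. In a scalar unit feedback loop, with fixed order, bounded gain and bounded solutions, it reduces the error due to a small waveform distortion $\delta$ from order $\delta$ to order $\delta^2$, and no further. Finally, we consider inventory networks on simple graphs with strongly convex $C^1$ costs and balanced harmonic supplies with arbitrary offsets. Controllers of the above class achieve optimal routing on every bounded set of supplies if and only if each edge on a cycle has a quadratic cost or a time-independent optimal flow.
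\end{abstract}

\section{Introduction}

Incremental passivity offers a short route to global output regulation. If the plant and the internal model both have this property, their damped interconnection drives the error to zero from every initial condition (\cite{PM08}). B\"urger and De Persis \cite{BD13} carried this idea over to output agreement in networks and to optimal routing in inventory systems. Their framework admits nonlinear internal models with arbitrary regular storage functions. They point out that such models are hard to design, and they construct them for feedforward inputs that are linear in the disturbance and for constant disturbances. Accordingly, they solve the optimal distribution problem for quadratic costs and for constant supplies. The design difficulty is noted again in \cite{BD15}. More general convex costs are handled in \cite{BDA14} by a controller that measures the supply.

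We ask here which signals an incrementally passive internal model can generate at all, and whether the two cases solved in \cite{BD13} are the only ones. A rich class of signals might be expected, since without the passivity requirement nonlinear internal models reach far beyond the trigonometric polynomials of the linear theory (\cite{BI04}, \cite{MPI07}).

The closest results known to us concern flows that are nonexpansive in a Hilbert norm (\cite{DS73}) or in a strictly convex norm (\cite{DS24}). Their limit sets are those of linear systems. This does not restrict the output, because a harmonic oscillator with a nonlinear readout is nonexpansive and produces any periodic waveform. Moreover, a storage function need not come from a norm. Examples showing that incremental passivity is restrictive are given in \cite{SCF22}. In \cite{BAM23}, smooth finite-dimensional regulators are ruled out for a problem in which robustness to all small continuous perturbations is required. Our dimension count is related in spirit, but it applies to a single, exactly known signal.

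The paper makes three contributions. They concern time-invariant controllers of finite order that satisfy one of the two continuity conditions of Definition~\ref{def.adm}.
First, we prove that the steady-state signals of an incrementally passive controller of order $d$ are all produced by \emph{one linear controller of order at most $d$}. For incrementally passive nodes and recurrent disturbances, this gives a necessary and sufficient condition for output agreement by such controllers.
Second, we bound the residual error for periodic disturbances from below, in a scalar loop with bounded gain and bounded solutions. For slightly distorted waveforms the bound has the right order, and the best nonlinear controller \emph{squares} the error of the best linear one.
Third, we classify the strongly convex costs on a simple graph for which optimal distribution can be achieved for harmonic supplies of arbitrary amplitude and offset, with passivity required relative to unforced solutions. On every edge that lies on a cycle, one of the two cases of \cite{BD13} must occur.

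Section~\ref{sec.ss} introduces the controller class and determines its steady-state signals. Exact and approximate output agreement are treated in Section~\ref{sec.oa}, and optimal distribution in Section~\ref{sec.od}.

\textbf{Preliminaries:}
We write $|\cdot|$ for the Euclidean norm, and $\mc R(B)$ and $B^\dagger$ for the range and the pseudo-inverse of a matrix. Throughout, $B\in\R^{n\times m}$ is the incidence matrix of a connected graph. Limits of functions of time are locally uniform unless stated otherwise. A function $\mu$ on $\R$ is \emph{recurrent} if $\mu(t_j+\cdot)\to\mu$ for some $t_j\to\infty$. A \emph{trigonometric polynomial} is a constant plus a finite sum of sinusoids of arbitrary frequencies. Finitely many trigonometric polynomials are recurrent along a common sequence. A \emph{linear} controller may have a constant offset in its output. We use the Borsuk--Ulam theorem in the following form: if $N>d$, a continuous map from a sphere in $\R^N$ to $\R^d$ takes the same value at two antipodal points.

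\section{Problem formulation and steady-state signals}\label{sec.ss}

We consider controllers
\begin{equation}\label{ctrl}
\dot\eta=\phi(\eta,v),\qquad \lambda=\psi(\eta,v),
\end{equation}
with state $\eta\in\R^d$, input $v\in\R^p$ and output $\lambda\in\R^p$. The maps $\phi,\psi$ and all inputs are continuous. System \eqref{ctrl} may be the controller of one edge or of a whole network. A solution is \emph{free} if $v\equiv0$. As in \cite{PM08}, a function $W:\R^d\times\R^d\to[0,\infty)$ is \emph{regular} if $W(\eta_j,\eta_j')\to\infty$ whenever $|\eta_j|\to\infty$ and $\eta_j'$ is bounded.

\begin{definition}
The controller is \emph{incrementally passive} if there is a regular $W$ such that any two solutions on any interval $[t_0,t_1]$ satisfy
\begin{equation}\label{diss}
W(\eta(t_1),\eta'(t_1))-W(\eta(t_0),\eta'(t_0))\le\int_{t_0}^{t_1}(\lambda-\lambda')^T(v-v')\,dt .
\end{equation}
It is \emph{weakly incrementally passive} if \eqref{diss} is required only for free $\eta'$.
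\end{definition}

The first notion covers Assumption~1 of \cite{BD13}. The second also covers the nonlinear integral controllers used there for constant disturbances.

\begin{definition}\label{def.adm}
The controller is \emph{admissible} if one of the following holds.
\begin{itemize}
\item[(L)] It is weakly incrementally passive, and $\phi,\psi$ are locally Lipschitz.
\item[(C)] It is incrementally passive with a continuous $W$ that vanishes exactly when $\eta=\eta'$.
\end{itemize}
\end{definition}

In case (L) the storage need not even be continuous. Case (C) is included because general nonlinear internal models are often only continuous (\cite{MPI07}).

\begin{definition}
A function $\mu:\R\to\R^p$ is a \emph{steady-state signal} if $\lambda(t_j+\cdot)\to\mu$ for some $t_j\to\infty$, where $\lambda$ is the output of a free solution that is bounded on $[0,\infty)$. Finitely many steady-state signals are \emph{synchronous} if they can be obtained with a common sequence $t_j$.
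\end{definition}

Call a free solution \emph{entire} if it is defined and bounded on $\R$. Suppose that $\eta$ is any solution bounded on $[0,\infty)$ with $v(t)\to0$, and let $t_j\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $\eta(t_j+\cdot)$ converges to an entire solution, and the outputs converge as well. We use this passage to the limit repeatedly. It shows that every steady-state signal is the output of an entire solution. It also shows that
\begin{equation}\label{obs}
\eta\text{ bounded},\quad v\to0,\quad \lambda-\mu\to0,\quad \mu\text{ recurrent}
\quad\Longrightarrow\quad \mu\text{ is a steady-state signal}.
\end{equation}
The main result is the following.

\begin{theorem}\label{th.main}
Let \eqref{ctrl} be admissible. Then its steady-state signals form a convex set. Moreover, there are a skew-symmetric matrix $A$ of size at most $d$, a matrix $C$ and a vector $c$ such that every steady-state signal is a free output of the lossless linear controller
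\begin{equation}\label{lin}
\dot\xi=A\xi+C^Tv,\qquad \lambda=c+C\xi .
\end{equation}
In particular, the steady-state signals are trigonometric polynomials, and together they contain at most $d/2$ positive frequencies.
\end{theorem}

The proof rests on the fact that a passive controller which generates some signals can be steered to generate their convex combinations. This is a dynamic counterpart of the classical convexity of the zero set of a maximal monotone operator. A time-invariant controller generates all time shifts of a signal, and the convex hull of these shifts has to fit into $d$ dimensions.

We begin with a comment on case (C). Applying \eqref{diss} to two solutions with the same initial state and constant inputs, and letting $t_1\downarrow t_0$, shows that $\psi(\eta,\cdot)$ is monotone. Thus $v\mapsto v+\psi(\eta,v)$ is continuous and strongly monotone, hence bijective (\cite{Min62}). For a reference $r$, the loop equation
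\begin{equation}\label{loop}
v=r-\lambda
\end{equation}
therefore determines $v$ as a function of $(\eta,r)$. This function is continuous, because strong monotonicity gives $|v-v'|\le|r-r'|+|\psi(\eta,v')-\psi(\eta',v')|$. For two solutions of the loop with the same reference, the integrand in \eqref{diss} is $-|v-v'|^2$. Solutions of the loop are thus unique in forward time, and so they depend continuously on parameters in $r$. Free solutions are unique in forward time for the same reason.

\begin{lemma}\label{lem.track}
Let \eqref{ctrl} be admissible, and let $\eta_0,\dots,\eta_N$ be free solutions bounded on $[0,\infty)$, with outputs $\lambda_0,\dots,\lambda_N$. For every convex combination $r=\sum_i\alpha_i\lambda_i$ there is a solution with $\eta(0)=0$, $v\to0$ and $\lambda-r\to0$. It stays in a ball independent of $\alpha$. In case (C), the solution of the loop \eqref{loop} has these properties.
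\end{lemma}

\begin{proof}
Put $U(t,\eta)=\sum_i\alpha_iW(\eta,\eta_i(t))$. Averaging \eqref{diss} gives, for every solution,
\begin{equation}\label{avg}
U(t_1,\eta(t_1))-U(t_0,\eta(t_0))\le\int_{t_0}^{t_1}(\lambda-r)^Tv\,dt .
\end{equation}
By regularity, there is a closed ball $\mc B$ whose interior contains every $\eta$ such that $U(t,\eta)\le\max_iW(0,\eta_i(0))$ for some $t$ and $\alpha$.

In case (C), the feedback \eqref{loop} gives $(\lambda-r)^Tv=-|v|^2$. In case (L), let $L$ be a Lipschitz constant of $\psi$ on $\mc B\times\{|v|\le1\}$. Apply $v=a(r-\psi(\eta,0))$, with $a>0$ so small that $aL\le1/2$ and $|v|\le1$ for $\eta\in\mc B$. As long as $\eta\in\mc B$,
\[
(\lambda-r)^Tv\le-|v|^2/a+L|v|^2\le-|v|^2/(2a).
\]
In both cases, \eqref{avg} shows that $\eta$ never reaches the boundary of $\mc B$ and that $v$ is square integrable. The input $v$ is a continuous function of $\eta,\eta_0,\dots,\eta_N$, which are bounded and have bounded derivatives. It is therefore uniformly continuous, and Barbalat's lemma gives $v\to0$. The feedback law then yields $\lambda-r\to0$.
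\end{proof}

\begin{lemma}\label{lem.dim}
If an admissible controller has synchronous steady-state signals $\mu_0,\dots,\mu_N$ that are affinely independent, then $N\le d$.
\end{lemma}

\begin{proof}
After a common time shift, the signals are affinely independent on some interval $[0,T]$. Let $\Delta=\{\alpha\in\R^N:\alpha_i\ge0,\ \sum_i\alpha_i\le1\}$, put $\alpha_0=1-\sum_{i\ge1}\alpha_i$, and write $\mu^\alpha=\sum_{i\ge0}\alpha_i\mu_i$.

\emph{Case (L).} Let $\mu_i=\lim_j\lambda_i(t_j+\cdot)$. Apply Lemma~\ref{lem.track} to the $\lambda_i$ and pass to the limit along $t_j$. This shows that each $\mu^\alpha$ is the output of an entire solution. Denote by $O(\eta)$ the free output on $[0,T]$ from the initial state $\eta$. The map $O$ is defined on an open subset of $\R^d$ and is locally Lipschitz into $C([0,T],\R^p)$. By affine independence, there is a continuous affine map $\ell:C([0,T],\R^p)\to\R^N$ with $\ell(\mu^\alpha)=\alpha$. The image of $\ell\circ O$ contains $\Delta$. For $N>d$ this is impossible, since the image of such a locally Lipschitz map has measure zero in $\R^N$.

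\emph{Case (C).} A continuous map can raise dimension, so we argue differently, in three steps.

\emph{Step 1: common return times.} Let $\Phi_t$ be the free semiflow. It does not increase $W$. Comparison with one bounded free solution shows that the maps $\Phi_t$, $t\ge0$, are defined everywhere and uniformly bounded on compact sets. They are also equicontinuous on compact sets, since $W$ is continuous and vanishes exactly on the diagonal. Hence $\Phi_{\tau_k}$ converges locally uniformly for a sequence with $s_k:=\tau_{k+1}-\tau_k\to\infty$. Every entire solution $\bar\eta$ then satisfies, uniformly in $t$,
\begin{equation}\label{return}
\bar\eta(t+s_k)-\bar\eta(t)=\Phi_{\tau_{k+1}}(\bar\eta(t-\tau_k))-\Phi_{\tau_k}(\bar\eta(t-\tau_k))\to0 .
\end{equation}

\emph{Step 2: uniform tracking.} Let $\eta_i$ be entire solutions with outputs $\mu_i$. Let $\eta^\alpha,v^\alpha$ be the solution of \eqref{loop} with $r=\mu^\alpha$ and $\eta^\alpha(0)=0$. We claim that $v^\alpha(t)\to0$ uniformly in $\alpha$.

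Fix $\alpha$ and $\varepsilon>0$. By Lemma~\ref{lem.track}, a subsequence of $\eta^\alpha(s_k+\cdot)$ converges to an entire solution $\bar\eta$. By \eqref{return}, its output is $\mu^\alpha$, and $\bar\eta(s_k)\to\bar\eta(0)$. So there is a time $s$ with $W(\eta^\alpha(s),\bar\eta(s))<\varepsilon$. For $0<\theta<1$, the points $\beta=(1-\theta)\alpha+\theta\gamma$, $\gamma\in\Delta$, form a neighborhood of $\alpha$ in $\Delta$. The signal $\mu^\beta$ is a convex combination of the outputs of $\bar\eta,\eta_0,\dots,\eta_N$, with weight $1-\theta$ on $\bar\eta$. For this combination, \eqref{avg} gives
\[
\int_s^\infty|v^\beta|^2dt\le(1-\theta)W(\eta^\beta(s),\bar\eta(s))+\theta\max_iW(\eta^\beta(s),\eta_i(s)).
\]
For small $\theta$ the right-hand side is below $\varepsilon$ for all $\gamma$. By compactness of $\Delta$, we get $\sup_\beta\int_t^\infty|v^\beta|^2\to0$ as $t\to\infty$. The $\eta^\beta$ stay in a common ball, so the $v^\beta$ are uniformly equicontinuous. The claim follows.

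\emph{Step 3: conclusion.} Suppose $N>d$, and fix a sphere in $\Delta$. For each $k$, the Borsuk--Ulam theorem gives antipodal points $\alpha^{(k)},\beta^{(k)}$ at which the map $\alpha\mapsto\eta^\alpha(s_k)$ takes the same value. Along a subsequence they converge to points $\alpha\ne\beta$. By Step~2 and \eqref{return}, along a further subsequence the two solutions shifted by $s_k$ converge to free solutions with outputs $\mu^\alpha$ and $\mu^\beta$. These free solutions have the same state at time $0$. Thus $\mu^\alpha=\mu^\beta$ on $[0,T]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
We recall a standard fact. Let $V$ be a finite-dimensional, shift-invariant space of bounded continuous functions $\R\to\R^p$. The shifts form a continuous one-parameter group on $V$ that preserves the supremum norm. Its generator $A$ is therefore skew-symmetric in a suitable basis. If $C$ denotes evaluation at $t=0$, then $V$ consists of the functions $Ce^{At}\xi$.

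We may assume that a steady-state signal $\mu$ exists. Any finitely many shifts of $\mu$ are synchronous steady-state signals. By Lemma~\ref{lem.dim} the shifts span a finite-dimensional space, so $\mu$ is a trigonometric polynomial.

Consequently, any finitely many steady-state signals are recurrent along a common sequence. Being outputs of entire solutions, they are synchronous. Their convex combinations are steady-state signals by Lemma~\ref{lem.track} and \eqref{obs}. By Lemma~\ref{lem.dim}, the affine hull $\mc A$ of all steady-state signals has dimension at most $d$. It is closed and shift-invariant, so it contains the constant function $c=\lim_{T\to\infty}T^{-1}\int_0^T\mu(\theta+\cdot)\,d\theta$. The fact above, applied to $V=\mc A-c$, gives \eqref{lin}.
\end{proof}

\begin{remark}
In case (L), the two lemmas use \eqref{diss} only with $\eta'$ among the solutions whose outputs are being combined. Thus passivity relative to the time shifts of a single entire solution with recurrent output already forces that output to be a trigonometric polynomial.
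\end{remark}

\begin{example}
An arbitrarily small shortage of passivity destroys the conclusion. For $\varepsilon>0$, consider the forced van der Pol oscillator (compare \cite{SS07})
\[
\dot\eta_1=\eta_2+\eta_1-\eta_1^3+v/\varepsilon,\qquad\dot\eta_2=-\eta_1,\qquad\lambda=\eta_1 .
\]
With $W=\frac\varepsilon2|\eta-\eta'|^2$ it satisfies $\dot W\le(\lambda-\lambda')(v-v')+\varepsilon(\lambda-\lambda')^2$. The output on its limit cycle solves $\ddot\lambda+\frac{d}{dt}(\lambda^3-\lambda)+\lambda=0$. It is not a trigonometric polynomial, since the highest frequency of $\lambda^3$ could not cancel.
\end{example}

\section{Output agreement with passive internal models}\label{sec.oa}

\subsection{Exact agreement}

As in \cite{BD13}, we stack the node dynamics and couple them to \eqref{ctrl} through $\bar B=B\otimes I$:
\[
\dot w=s(w),\qquad \dot x=f(x,u,w),\qquad y=h(x,w),\qquad u=\bar B\lambda,\qquad v=-\bar B^Ty .
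\]
Here $s,f,h$ are locally Lipschitz, and $w$ evolves in a compact invariant set $\mc W$. A controller \emph{achieves output agreement} if all closed-loop solutions with $w(0)\in\mc W$ are bounded and satisfy $v\to0$. The regulator equations are
\begin{equation}\label{reg}
\dot x^w=f(x^w,\bar B\lambda^w,w),\qquad \bar B^Th(x^w,w)=0 .
\end{equation}

\begin{theorem}\label{th.oa}
Let the stacked nodes be incrementally passive from $u$ to $y$, for solutions driven by the same $w$, with a regular storage $V(x,x')$. Let all exosystem solutions in $\mc W$ be recurrent, as is the case for $s(w)=Sw$ with $S$ skew-symmetric. Then the following are equivalent.
\begin{itemize}
\item[(i)] Some admissible controller, possibly centralized, achieves output agreement.
\item[(ii)] There is a finite set $\Omega$ such that, for every exosystem solution in $\mc W$, \eqref{reg} has a bounded solution in which $\lambda^w$ is a trigonometric polynomial with frequencies in $\Omega$.
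\item[(iii)] Admissible linear controllers, one on each edge, achieve output agreement.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), fix $w$, and choose $t_j\to\infty$ with $w(t_j+\cdot)\to w$. Passing to the limit in a closed-loop solution along a subsequence gives a bounded closed-loop solution with the same $w$ and with $v\equiv0$. Passing to the limit once more gives a bounded solution of \eqref{reg} in which $\lambda^w$ is a steady-state signal. Theorem~\ref{th.main} yields (ii).

The step from (ii) to (iii) is the argument of \cite[Theorem~1]{BD13}. Choose a skew-symmetric $A$ and a matrix $C$ that generate all edge signals with frequencies in $\Omega\cup\{0\}$. On edge $k$, use $\dot\xi_k=A\xi_k+C^Tv_k$ and $\lambda_k=C\xi_k+v_k$. Let $\xi^w$ be a free solution with output $\lambda^w$. Then $V(x,x^w)+\frac12|\xi-\xi^w|^2$ decreases over any interval by at least $\int|v|^2$. Hence the solutions are bounded, and $v\to0$ by Barbalat's lemma. The stacked controller is admissible, and in general (iii) implies (i) by summing the storage functions.
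\end{proof}

\begin{example}
Condition (ii) fails already for two scalar nodes from the class of \cite[Example~2]{BD13}. Let $\dot x_1=-x_1^3+\lambda+\cos t$, $\dot x_2=-\lambda$ and $y_i=x_i$. An agreement trajectory $x_1=x_2=z$ satisfies
\[
2\dot z=-z^3+\cos t,\qquad\lambda^w=-\dot z .
\]
If $z$ is bounded and $\lambda^w$ is a trigonometric polynomial, then so is $z$. The trigonometric polynomial $(z(t+2\pi)-z(t))^2$ is strictly decreasing wherever it is nonzero, so it vanishes. Thus $z$ is $2\pi$-periodic and nonconstant, with a highest frequency $k\ge1$. The frequency $3k$ then occurs in $z^3$ and in no other term of the equation. Hence no admissible controller, of any order, achieves output agreement.
\end{example}

\subsection{Approximate agreement under periodic disturbances}

We next ask how closely a passive controller of fixed order can reproduce a waveform that has too many harmonics. Upper bounds for banks of linear oscillators are given in \cite{APM22}. We take the simplest network, with one scalar edge between the static nodes $y_1=u_1/2-r$ and $y_2=u_2/2$. Its closed loop is \eqref{loop}.

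Let $\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}fg\,dt$, with norm $\|\cdot\|$, and let $O(\eta)$ be the free output on $[0,2\pi]$. Some bound on the gain is necessary, since a large static gain makes the error arbitrarily small. Let $\mc K(d,\kappa)$ be the class of controllers of order $d$ that satisfy (C) and the following two conditions.
\begin{itemize}
\item[(a)] Free solutions exist on $[0,2\pi]$, and every solution on this interval obeys $\|\lambda-O(\eta(0))\|\le\kappa\|v\|$.
\item[(b)] The solutions of \eqref{loop} with $\eta(0)=0$ are uniformly bounded on $[0,\infty)$ whenever $r$ ranges over a uniformly bounded set of continuous functions.
\end{itemize}
For a continuous $2\pi$-periodic reference $r$ and $\eta(0)=0$, the \emph{residual error} is $E(r)=\limsup_{j\to\infty}\|v(2\pi j+\cdot)\|$.

\begin{theorem}\label{th.approx}
Let $\mu$ be continuous and $2\pi$-periodic, with harmonics $a_k\cos(kt+\vartheta_k)$. Let $\mc I$ be a finite set of more than $d/2$ positive integers with $a_k>0$ for $k\in\mc I$, and put $\rho=(8\sum_{k\in\mc I}a_k^{-2})^{-1/2}$. Then every controller in $\mc K(d,\kappa)$ satisfies
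\[
E(\mu)\ge\frac{\rho^2}{4(1+\kappa)^2\|\mu\|},
\]
and every linear controller in $\mc K(d,\kappa)$ satisfies $E(\mu)\ge\rho/(1+\kappa)$.
\end{theorem}

The last step of the proof uses the Borsuk--Ulam theorem as in the lower bounds for nonlinear widths in \cite{DHM89}.

\begin{proof}
\emph{Step 1: the error converges uniformly.} Let $r$ range over a uniformly bounded set of continuous $2\pi$-periodic functions, and put $v_j=v(2\pi j+\cdot)$ on $[0,2\pi]$. Comparing the solution with its own shift by $\nu\ge1$ periods gives
\[
\sum_{i\ge j}\|v_i-v_{i+\nu}\|^2\le W_{j,\nu}:=\tfrac1{2\pi}W\bigl(\eta(2\pi j),\eta(2\pi(j+\nu))\bigr)\le c_0 ,
\]
where $c_0$ is independent of $r,j,\nu$ by (b). In particular $\|v_i-v_{i+1}\|\to0$. By the Arzel\`a--Ascoli theorem, a subsequence $v_{\nu_k}$ has a limit $e^r$. Then $v_{i+\nu_k}\to e^r$ in norm for every $i$. By Fatou's lemma, the numbers $\epsilon_i=\|v_i-e^r\|$ satisfy $\sum_i\epsilon_i^2\le c_0$. For $i\ge j$, the Cauchy--Schwarz inequality now gives
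\[
\epsilon_i^2=\sum_{l\ge0}\bigl(\epsilon_{i+l\nu}^2-\epsilon_{i+(l+1)\nu}^2\bigr)\le2\sqrt{c_0W_{j,\nu}} .
\]
The states lie in a fixed compact set. By the pigeonhole principle, for each $\varepsilon>0$ there is a $J$, independent of $r$, such that $W_{j,\nu}<\varepsilon$ for some $j,\nu$ with $j+\nu\le J$. Hence $\|v_j-e^r\|\to0$ uniformly in $r$, and $E(r)=\|e^r\|$.

\emph{Step 2: averages of shifts have small errors.} Write $E=E(\mu)$. Let $\mu_\theta$ and $e_\theta$ be the shifts by $\theta$ of $\mu$ and of the periodic extension of $e^\mu$. Let $r=\int_0^{2\pi}\mu_\theta\,\chi(\theta)d\theta$ for a probability density $\chi$. Apply \eqref{diss} on $[0,2\pi j]$ to the solution for $r$ and to the solution for $\mu$ shifted by $\theta$. Dividing by $2\pi j$ and letting $j\to\infty$ yields
\[
\|e^r-e_\theta\|^2\le\langle r-\mu_\theta,\,e^r-e_\theta\rangle .
\]
When we integrate against $\chi$, the term with $e^r$ on the right vanishes. Since $\int\|\mu_\theta-r\|^2\chi\,d\theta=\|\mu\|^2-\|r\|^2$ and $\|e_\theta\|=E$, we get $\int\|e^r-e_\theta\|^2\chi\,d\theta\le E\|\mu\|$. Therefore
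\begin{equation}\label{sqrt}
\|e^r\|\le E+\sqrt{E\|\mu\|}.
\end{equation}

\emph{Step 3: the averages contain a sphere.} Let $X$ be the space of functions $f=\sum_{k\in\mc I}f_k\cos(kt+\varphi_k)$. Its dimension exceeds $d$. If $\|f\|=\rho$, then $\sum_k2|f_k|/a_k\le1$ by the Cauchy--Schwarz inequality. So
\[
\chi(\theta)=\frac1{2\pi}\Bigl(1+\sum_{k\in\mc I}\frac{2f_k}{a_k}\cos(k\theta+\vartheta_k-\varphi_k)\Bigr)
\]
is a probability density. It produces $r=\bar\mu+f$, where $\bar\mu$ is the mean of $\mu$.

For each $j$, the Borsuk--Ulam theorem gives an $f$ with $\|f\|=\rho$ such that the references $\bar\mu\pm f$ lead to the same state at time $2\pi j$. By (a),
\begin{equation}\label{near}
\|r-O(\eta(2\pi j))\|\le(1+\kappa)\|v_j\| .
\end{equation}
The two references are at distance $2\rho$. Letting $j\to\infty$ and using Step~1 and \eqref{sqrt}, we obtain $\rho\le(1+\kappa)(E+\sqrt{E\|\mu\|})$. This implies the first bound if $E\le\|\mu\|$. If $E>\|\mu\|$, that bound holds because $\rho\le\|\mu\|$.

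For a linear controller, $Z=O(\R^d)$ is an affine space of dimension at most $d$. Estimate \eqref{near}, on the windows starting at $2\pi j+\theta$, shows that each $\mu_\theta$ is within $(1+\kappa)E$ of $Z$. By convexity, so are the functions $\bar\mu\pm f$. Choosing $f\in X$ orthogonal to the direction space of $Z$ gives $\rho\le(1+\kappa)E$.
\end{proof}

The gap between the two bounds is real.

\begin{proposition}\label{prop.sharp}
Let $\mu_0$ be a sum of nonzero sinusoids of frequencies $1,\dots,N$. Let $\mu_1$ be Lipschitz and $2\pi$-periodic, with a nonzero harmonic of order above $N$. Fix $\kappa>0$. As $\delta\downarrow0$, the infimum of $E(\mu_0+\delta\mu_1)$ over $\mc K(2N,\kappa)$ has exact order $\delta^2$. The infimum over the linear controllers in this class has exact order $\delta$.
\end{proposition}

\begin{proof}
Let $\mc I$ consist of $1,\dots,N$ and the order of that harmonic. Then $\rho$ has order $\delta$, and Theorem~\ref{th.approx} gives both lower bounds.

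Write $\mu_0=C\xi$ and $\dot\xi=A\xi$, where $A$ consists of rotation generators of frequencies $1,\dots,N$ and $C=(1,0,\dots,1,0)$. The first block of $\xi$ runs once around a circle in each period. Hence $\mu_1(t)=\gamma(\xi(t))$ for a bounded function $\gamma$ on $\R^{2N}$ with some Lipschitz constant $L$. With $\beta=\kappa/(8N)$, consider
\begin{equation}\label{sq}
\dot\eta=A\eta-\tfrac14L^2\delta^2\eta+\beta C^Tv,\qquad\lambda=C\eta+\delta\gamma(\eta)+\beta v .
\end{equation}
Denote differences of two solutions by tildes. The storage $W=|\tilde\eta|^2/(2\beta)$ satisfies
\[
\tilde\lambda\tilde v-\dot W\ge\beta^{-1}\bigl(\tfrac12L\delta|\tilde\eta|-\beta|\tilde v|\bigr)^2\ge0 ,
\]
so (C) holds. For equal initial states, $|\tilde\eta|\le2\pi\beta\sqrt N\|\tilde v\|$ on $[0,2\pi]$. The gain in (a) is thus at most $\beta(1+2\pi\sqrt N(\sqrt N+L\delta))$, which is below $\kappa$ for small $\delta$.

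The matrix $A_0=A-\frac\beta{1+\beta}C^TC$ is Hurwitz, because $(C,A)$ is observable. The closed loop has the linear part $A_0-\frac14L^2\delta^2I$ and is forced by a multiple of $C^T(r-\delta\gamma(\eta))$. Since $\gamma$ is bounded, (b) holds. For $r=\mu_0+\delta\mu_1$ and $z=\eta-\xi$, we have
\[
(1+\beta)v=-Cz-\delta(\gamma(\eta)-\gamma(\xi)),\qquad|\dot z-A_0z|\le c_1(\delta|z|+\delta^2),
\]
with $c_1$ independent of $\delta\le1$. A quadratic Lyapunov function for $A_0$ shows that, for small $\delta$, both $\limsup|z|$ and $\limsup|v|$ are at most a constant times $\delta^2$. Deleting the two terms containing $\delta$ from \eqref{sq} leaves a linear controller in $\mc K(2N,\kappa)$ whose residual error is proportional to $\delta$.
\end{proof}

\section{Optimal distribution with non-quadratic costs}\label{sec.od}

We turn to the inventory system of \cite{BD13}, writing the constant part of the supply separately:
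\[
\dot x=B\lambda+b+Pw,\qquad\dot w=Sw,\qquad v=-B^Tx .
\]
The offset $b\in\mc R(B)$ is an arbitrary balanced vector, $S$ is skew-symmetric and invertible, and $\1^TP=0$. The graph has no loops or parallel edges. Each edge has a strongly convex $C^1$ cost $\mc P_k:\R\to\R$. Thus $g_k=\mc P_k'$ is an increasing bijection with a Lipschitz inverse. We write $g$ for the stacked map.

Let $\Lambda(b)$ be the minimizer of $\sum_k\mc P_k(\lambda_k)$ subject to $B\lambda+b=0$. By the optimality conditions, $\Lambda(b)$ is the only solution of $B\lambda+b=0$ in the set
\[
M=\{\lambda:\ g(\lambda)\in\mc R(B^T)\},
\]
and $M$ is the image of $\Lambda$.

\begin{definition}
A controller \eqref{ctrl}, started from a prescribed state, \emph{achieves optimal distribution} on a set $\mc W$ of pairs $(b,w(0))$ if, for all these pairs and all $x(0)$, the closed-loop solutions are bounded, $B^Tx\to0$, and $\lambda-\Lambda(b+Pw)\to0$.
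\end{definition}

The controller for constant supplies in \cite{BD13} also needs an initialization. Allowing one strengthens the necessity statement below.

Call an edge \emph{critical} if it lies on a cycle and its cost is not a quadratic polynomial. Let $Q=\mathrm{diag}(q_k)$, with $q_k=\mc P_k''$ for quadratic costs and $q_k=1$ otherwise. Define
\[
L_Q=BQ^{-1}B^T,\qquad K=-L_Q^\dagger P,\qquad H=Q^{-1}B^TK .
\]
Then $Hw$ is the unique vector $h$ with $Bh+Pw=0$ and $Qh\in\mc R(B^T)$. Let $\bar K$ be block diagonal with the rows of $K$ as blocks, and put $C=Q^{-1}B^T\bar K$. Connecting the two optimal controllers of \cite{BD13} in parallel, with one damping term, gives the distributed law
\begin{equation}\label{par}
\dot\sigma=v,\qquad\dot\xi=(I_n\otimes S)\xi+C^Tv,\qquad\lambda=g^{-1}(\sigma)+C\xi+v,\qquad\sigma(0)\in\mc R(B^T).
\end{equation}

\begin{theorem}\label{th.flow}
Under the assumptions of this section, the following are equivalent.
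\begin{itemize}
\item[(i)] For every compact $\mc W$, some admissible controller achieves optimal distribution on $\mc W$. The controller may be centralized and may depend on $\mc W$.
\item[(ii)] Every edge $k$ on a cycle either has a quadratic cost, or has an optimal flow $\Lambda_k(b+Pw(t))$ that is constant in time for all $b$ and $w(0)$.
\item[(iii)] The rows of $H$ that belong to critical edges vanish.
\end{itemize}
In this case, \eqref{par} is admissible and achieves optimal distribution for all $b$ and $w(0)$. If $\mc R(P)=\mc R(B)$, the conditions hold if and only if all edges on cycles have quadratic costs.
\end{theorem}

\subsection{The geometry of optimal flows}

The first lemma is a classical kind of sensitivity estimate (compare \cite{GV85}).

\begin{lemma}\label{lem.lip}
For all $b,b'\in\mc R(B)$ and every edge $k$, we have $|\Lambda_k(b)-\Lambda_k(b')|\le\sum_i|b_i-b_i'|$.
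\end{lemma}

\begin{proof}
Let $h=\Lambda(b)-\Lambda(b')$ and $g(\Lambda(b))-g(\Lambda(b'))=B^T\zeta$. The vectors $h$ and $B^T\zeta$ have the same signs. If $h_k\ne0$, choose $\theta$ strictly between the values of $\zeta$ at the two ends of edge $k$. Let $z$ be the indicator vector of $\{i:\zeta_i>\theta\}$. All terms of $\sum_l(B^Tz)_lh_l=z^T(b'-b)$ are nonnegative, and the $k$-th term equals $|h_k|$.
\end{proof}

A vector supported on bridges belongs to $\mc R(B^T)$. If $h$ vanishes on the critical edges, then $g(\lambda+h)-g(\lambda)-Qh$ is such a vector. For such $h$ and any $\lambda\in M$, it follows that
\begin{equation}\label{star}
\lambda+h\in M\quad\Longleftrightarrow\quad Qh\in\mc R(B^T).
\end{equation}

\begin{lemma}\label{lem.trans}
If $M+sh\subseteq M$ for all $s\in\R$, then $h$ vanishes on the critical edges.
\end{lemma}

\begin{proof}
Fix $s$ and put $\tau_k(\sigma_k)=g_k(g_k^{-1}(\sigma_k)+sh_k)$. The stacked map $\tau$ sends $\mc R(B^T)$ into itself. Consider a cycle, and let $\epsilon_k=\pm1$ record the orientations of its edges. The restrictions of vectors in $\mc R(B^T)$ to the cycle are exactly the solutions of $\sum_k\epsilon_k\sigma_k=0$. Hence the functions $T_k(a)=\epsilon_k(\tau_k(\epsilon_ka)-\tau_k(0))$ satisfy $\sum_kT_k(a_k)=0$ whenever $\sum_ka_k=0$.

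The cycle has at least three edges. For any three distinct ones $k,l,j$,
\[
T_k(a)+T_l(a')=-T_j(-a-a').
\]
Setting $a'=0$ and then $a=0$ shows that $T_k(a)=T_l(a)=-T_j(-a)$. So $T_k$ is additive and continuous, and $\tau_k$ is affine.

Suppose $h_k\ne0$. For $s\ne0$, the affine map $\tau_k:\R\to\R$ has no fixed point, so it is a translation. This means that $g_k(a+sh_k)-g_k(a)$ is independent of $a$ for every $s$. Thus $g_k-g_k(0)$ is additive and continuous, and $\mc P_k$ is quadratic.
\end{proof}

\subsection{Proof of Theorem~\ref{th.flow}}

\emph{(i) implies (ii).} The space of $w$ has a basis made of pairs $w_1,w_2$ with $e^{St}w_1=w_1\cos\omega t+w_2\sin\omega t$ for some $\omega>0$. Fix such a pair, an offset $b$ and an edge $k$. Define
\[
F(z)=\Lambda_k\bigl(b+(\operatorname{Re}z)Pw_1+(\operatorname{Im}z)Pw_2\bigr),\qquad z\in\mathbb C .
\]
Fix $R>0$. For $|z|\le R$ and $0\le a\le1$, the function $F(z+ae^{i\omega t})$ is the optimal flow on edge $k$ for an offset and an initial value $w(0)=aw_1$ that range over a compact set. By (i) and \eqref{obs}, all these functions are components of steady-state signals of one admissible controller. By Theorem~\ref{th.main} their frequencies lie in a finite set. So there is an integer $N\ge1$ with
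\[
\int_0^{2\pi}F(z+ae^{i\theta})e^{\mp iN\theta}\,d\theta=0\qquad(|z|\le R,\ 0\le a\le1).
\]
The same identities hold on $|z|\le R-\varepsilon$ for the convolution $F_\varepsilon$ of $F$ with a smooth mollifier of radius $\varepsilon$. By Taylor's formula, the two integrals for $F_\varepsilon$ equal $2\pi a^N\partial_z^NF_\varepsilon(z)/N!$ and $2\pi a^N\partial_{\bar z}^NF_\varepsilon(z)/N!$, up to $o(a^N)$. Hence $\partial_z^NF_\varepsilon=\partial_{\bar z}^NF_\varepsilon=0$, and all derivatives of $F_\varepsilon$ of order $2N-1$ vanish on that disc.

Letting $\varepsilon\to0$ shows that $F$ is a polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$ on $|z|<R$. Since $R$ is arbitrary and polynomials that agree on a disc coincide, $F$ is a polynomial on $\mathbb C$. By Lemma~\ref{lem.lip} it is affine. Consequently,
\[
\Lambda(b+sPw_j)=\Lambda(b)+sh_j,\qquad s\in\R,\quad j=1,2 .
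\]
The slope $h_j$ is independent of $b$, because by Lemma~\ref{lem.lip} the difference of the left-hand sides for two offsets is bounded in $s$. Thus $M+sh_j\subseteq M$, and Lemma~\ref{lem.trans} shows that $h_j$ vanishes on the critical edges. Going through the basis, we obtain $\Lambda_k(b+Pw)=\Lambda_k(b)$ for all $b$, all $w$ and every critical edge $k$.

\emph{(ii) implies (iii).} The vector $h=\Lambda(b+Pw(t))-\Lambda(b+Pw(0))$ vanishes on the critical edges. By \eqref{star}, $Qh\in\mc R(B^T)$, and hence $h=H(w(t)-w(0))$. Differentiating at $t=0$ shows that the critical rows of $HS$ vanish. Since $S$ is invertible, (iii) follows.

\emph{(iii) implies (i).} Consider \eqref{par} with the regular storage
\[
W=\sum_k\int_{\sigma_k'}^{\sigma_k}\bigl(g_k^{-1}(a)-g_k^{-1}(\sigma_k')\bigr)da+\tfrac12|\xi-\xi'|^2 .
\]
If $(\sigma',\xi')$ is free, then $\sigma'$ is constant and $\dot W=(\lambda-\lambda')^Tv-|v|^2$. So the controller satisfies (L).

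By (iii) and \eqref{star}, $\Lambda(b+Pw)=\Lambda(b)+Hw$. This is the output $\lambda'$ of the free solution $\sigma'=g(\Lambda(b))$, $\xi'=\1\otimes w$. With this choice $\dot x=B(\lambda-\lambda')$, and therefore
\[
\tfrac{d}{dt}\bigl(\tfrac12|x|^2+W\bigr)=-|v|^2 .
\]
The closed-loop solution is bounded, and by LaSalle's principle $v\equiv0$ on its $\omega$-limit set.

Consider a solution in this set. It has $B^T\dot x=0$ and $\1^T\dot x=0$, so $\dot x=0$. Its component $\sigma$ is a constant in $\mc R(B^T)$, while $\xi$ and $w$ have zero mean. Separating the mean in $B\lambda+b+Pw=0$ gives
\[
Bg^{-1}(\sigma)+b=0,\qquad BC\xi+Pw=0 .
\]
Since $g^{-1}(\sigma)\in M$ and $QC\xi\in\mc R(B^T)$, we get $g^{-1}(\sigma)=\Lambda(b)$ and $C\xi=Hw$. Thus $\lambda=\Lambda(b+Pw)$ on the limit set, and optimal distribution is achieved.

Finally, suppose $\mc R(P)=\mc R(B)$, and let $B_k$ be the $k$-th column of $B$. Choosing $w$ with $Pw=-B_k$ gives $(Hw)_k=q_k^{-1}B_k^TL_Q^\dagger B_k>0$. No row of $H$ vanishes, so (iii) holds exactly when there are no critical edges. \qed

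\begin{example}
Mixed cases do occur. Take a square with four equal quadratic costs, and add one diagonal with any strongly convex $C^1$ cost. Let the supply oscillate between the two corners off the diagonal. By symmetry, the row of $H$ for the diagonal vanishes, so \eqref{par} routes optimally for all offsets and amplitudes.
\end{example}

\begin{remark}
The obstruction in Theorem~\ref{th.flow} is to passivity from $v$ to $\lambda$. If that property is given up, a central unit can take any controller that achieves $B^Tx\to0$ and $B\lambda+b+Pw\to0$ and replace its output by $\Lambda(-B\lambda)$. This leaves the inventories unchanged and gives optimal routing for all costs considered here.
\end{remark}

\section{Conclusions}

We showed that admissible controllers generate no steady-state signals beyond those of linear passive controllers of the same order. This determines the reach of passive internal models in output agreement under recurrent disturbances. For optimal distribution with arbitrary amplitudes and offsets, it leaves only quadratic costs and constant flows on the edges of cycles. In the scalar loop with bounded gain, nonlinearity still lowers the residual error for a small distortion from order $\delta$ to order $\delta^2$.

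Some questions remain open. For one fixed bounded set of supplies, Theorem~\ref{th.main} still forces the optimal flows to be trigonometric polynomials, but we have not classified the costs for which this happens. The error bounds were proved for static nodes, and it would be useful to extend them to dynamic networks. Time-varying, discontinuous and infinite-dimensional controllers lie outside the class studied here.

\end{document}
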